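# On Learning Uniform Hypergraphs in Few Rounds of Edge-Detecting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of edge-detecting queries are needed to learn an $r$-uniform hypergraph with $n$ vertices and at most $m$ edges. For large $n$, about $rm\log n$ queries are necessary. Graphs ($r=2$) can be learned with $O(m\log n)$ queries in a constant number of rounds. For general $r$, the algorithm of Angluin and Chen asks $2^{O(r)}m\,\mathrm{polylog}\,n$ queries in $\mathrm{poly}(r,\log m)$ rounds.

We show that the right number of rounds is $\Theta(\log r)$. For every constant $\epsilon>0$ we give a polynomial time Monte Carlo algorithm that, for all $r$, $m$ and $n$, runs in $O(\log r)$ rounds and asks $rm\lceil\log n\rceil+O((rm)^{1+\epsilon})$ queries. We prove that every algorithm with polynomially many queries needs $\Omega(\log r)$ rounds. With $O(\log^2(rm)\log r)$ rounds, the second term of our bound drops to $rm\,\mathrm{polylog}(rm)$. Finally, for $\rho\le\log r$ rounds, we show that the optimal exponent of $m$ is $r^{1/\rho}$ up to an additive constant.

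**Keywords:** Hypergraph Learning, Group Testing, Edge-Detecting Queries, Monotone DNF, Adaptivity.

## 1 Introduction

A learner is given the $n$ vertices of an unknown hypergraph $H=(V,E)$ and has to find its edges. It may choose a set $Q\subseteq V$ and ask whether $Q$ contains an edge. This is an *edge-detecting query*, or equivalently a membership query to the monotone DNF whose terms are the edges. Queries are asked in rounds, and may depend only on answers from earlier rounds. The model comes from pooled experiments in chemistry and molecular biology, where an edge is a set of substances that react together. The experiments of a round run simultaneously, so the number of rounds measures the waiting time.

For graphs, very few rounds suffice. Angluin and Chen [AC08] learn a graph with $m$ edges using $O(m\log n)$ adaptive queries. Abasi and Bshouty [AB19] reach this bound in three rounds when $m$ is known, and show that one round requires $\Theta(m^2\log n)$ queries. We ask what happens to this picture when edges are large. If edges may have any size up to $r$, then $\Omega((2m/r)^{r/2})$ queries are needed even with unlimited rounds [AC08]; see [ABM14, ABM18] for algorithms in that setting. We therefore consider *$r$-uniform* hypergraphs, in which every edge has exactly $r$ vertices.

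Three earlier works are closest to ours.

- Angluin and Chen [AC06] learn $r$-uniform hypergraphs with $O(2^{4r}m\,\mathrm{poly}(r,\log n))$ queries in $O(\min(2^r(\log m+r)^2,(\log m+r)^3))$ rounds.
- Balkanski, Hanguir and Wang [BHW22] avoid the exponential dependence on the edge size for hypermatchings and for near-uniform hypergraphs of constant degree. They learn hypermatchings with $O(n\log^5 n)$ queries in $O(\log^3 n)$ rounds. They also show that polynomially many queries require $\Omega(\log\log n)$ rounds for non-uniform hypermatchings.
- Ezra, Feldman, Molina and Schlesinger [EFMS26, Theorem 3.14] find a minimum-weight edge of an arbitrary hidden hypergraph with polynomially many queries. Their algorithm discovers edges one at a time, in up to $m$ iterations.

Two questions remain. *(i)* Can uniform hypergraphs with unbounded $r$ be learned in few rounds with a polynomial, or even nearly optimal, number of queries? *(ii)* How does the number of queries grow as rounds are removed?

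For the first question we give, for every $k\ge1$, an algorithm with $O(k^2\log r)$ rounds and
$$rm\lceil\log n\rceil+(rm)^{1+1/k}\,\mathrm{poly}(k,\log(rm))$$
queries. All hidden constants are absolute. For constant $k$, the number of rounds does not depend on $m$ or $n$, and it is optimal up to a constant factor among all algorithms with polynomially many queries. For the second question, we give upper and lower bounds whose exponents of $m$ are both within $3/2$ of $r^{1/\rho}$, where $\rho$ is the number of rounds.

### 1.1 Results

In the table, the error probability is a constant and $a=\lfloor r^{1/\rho}\rfloor$. "I.T." is the information theoretic bound $rm\log(n/r)-m\log m-O(1)$, obtained by counting hypergraphs.

| Rounds | Lower Bound | Upper Bound | Poly. Time |
|---|---|---|---|
| $\rho\le\log r$ | $\Omega(m^{a-1/a})$ for fixed $r$ (Thm. 3) | $(2m)^{\lceil r^{1/\rho}\rceil}\mathrm{poly}(r,\log m)\log n$ (Thm. 2) | not claimed |
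| $O(\log r)$ | I.T. | $rm\lceil\log n\rceil+O((rm)^{1+\epsilon})$ (Cor. 1) | yes |
| $O(\log^2(rm)\log r)$ | I.T. | $rm\lceil\log n\rceil+rm\,\mathrm{polylog}(rm)$ (Cor. 1) | yes |

When $(rm)^\epsilon=o(\log n)$, the second row is within a factor $1+o(1)$ of the information theoretic bound.

### 1.2 Techniques

Deleting uniformly random vertices outside an edge $X$ eventually leaves $X$. Since all edges have the same size, a sequence of deletions has the same probability under every edge that it avoids. So one population of about $m$ sequences can follow this process for all edges at once. The difficulty is that a blind guess of the next deletions soon hits $X$, which allows only a short step in each round.

We let each sequence carry *prices* that predict which vertices can be deleted. Prices with error $\kappa$ allow steps of length proportional to $1/\kappa$. By counting the possible continuations at that length, we obtain prices with error $\kappa/2$. The error starts at $r$, and the edge can be read from the prices once it is below $1$.

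Several ingredients are borrowed.

- The branching sampler and its use for counting follow Knuth [K75] and Aldous and Vazirani [AV94].
- Lemma 4 adapts the telescoping argument that turns a sequential predictor into a fixed one (see Yang and Barron [YB99]). Anari, Gao and Rubinstein [AGR24] also guess ahead from conditional marginals to save rounds, but they are given a counting oracle.
- Lemma 1 extends the partition argument that [AB19] use for large $n$.
- The list merging in Section 4.1 resembles [BKW03, W02].
- The lower bound hides one layer per round, as in [BHW22], with a different construction that keeps the hypergraph uniform.

## 2 Definitions and Preliminary Results

An *$(r,m)$-hypergraph* is an $r$-uniform hypergraph with at most $m$ edges, where $r\ge2$ and $m\ge 1$. The learner knows $V$, $r$ and $m$. A set is *positive* if it contains an edge and *negative* otherwise. A Monte Carlo algorithm always obeys its bounds on queries and rounds. It has *error* $\delta$ if, for every target, it outputs $E$ with probability at least $1-\delta$. Logarithms are to base $2$, and $[P]$ is the indicator of a statement $P$. In running times, drawing a Poisson variable is a basic operation.

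### 2.1 Reducing the Number of Vertices

**Lemma 1.** Let $n_0=\lceil (rm)^2/\delta\rceil$. Suppose that $(r,m)$-hypergraphs with between $2r$ and $n_0$ vertices can be learned with error $\delta/2$. Then, for every $n$, they can be learned with error $\delta$, using at most one more round and $rm\lceil\log n\rceil$ more queries.

**Proof.** If $n<2r$, add isolated vertices. If $n>n_0$, put each vertex in one of $n_0$ classes, independently and uniformly. There are at most $rm$ non-isolated vertices, so with probability at least $1-\delta/2$ they lie in different classes. In that case, replacing each vertex by its class gives an $(r,m)$-hypergraph. We learn it by querying unions of classes.

Let $\{C_1,\dots,C_r\}$ be one of its edges. The union of these classes contains exactly one edge $X$ of $H$. Label the vertices by distinct strings of $\lceil\log n\rceil$ bits. For each $i$ and each bit position, query the union of the classes other than $C_i$ and the vertices of $C_i$ that have a $1$ in that position. The answers spell the label of the vertex in $X\cap C_i$. All these queries fit in one round. If more than $m$ edges were returned, we stop instead. ∎

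### 2.2 Words and Their Mass

Assume $n\ge2r$ and put $N=n-r\ge r$. A *word* is a finite sequence of vertices, with repetitions allowed. We write $\emptyset$ for the empty word, $|\omega|$ for length, and $\omega\eta$ for concatenation.

A word *avoids* a set $X$ if none of its letters is in $X$. Let $m(\omega)$ be the number of edges that $\omega$ avoids, and call $\omega$ *live* if $m(\omega)\ge1$. This can be tested by querying the set of vertices that do not occur in $\omega$.

The *mass* of $\omega$ is $\mu(\omega)=N^{-|\omega|}$. The mass of a set of words is the sum of their masses. If $\omega$ avoids an edge $X$, then $\mu(\omega)$ is the probability that a sequence of independent uniform letters from $V\setminus X$ begins with $\omega$. This gives

**Fact 1.** Let $X$ be an edge. The words of a given length that avoid $X$ have total mass $1$. Every prefix-free set of words that avoid $X$ has mass at most $1$.

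We also use the standard formulas for compound Poisson sums.

**Fact 2.** For each $\sigma$ in a finite set, take $\mathrm{Poisson}(\lambda_\sigma)$ copies of a random variable $Z_\sigma$, with everything independent. The sum of all copies has mean $\sum\lambda_\sigma\mathbf E[Z_\sigma]$ and variance $\sum\lambda_\sigma\mathbf E[Z_\sigma^2]$.

## 3 Randomized Learning in $O(\log r)$ Rounds

This section proves our main result.

**Theorem 1.** For every integer $k\ge1$ and every $0<\delta\le1/2$, there is a Monte Carlo algorithm with error $\delta$ that learns $(r,m)$-hypergraphs in $O(k^2\log r)$ rounds and asks at most
$$rm\lceil\log n\rceil+(rm)^{1+1/k}\,\mathrm{poly}(k,\log(rm/\delta))$$
queries. Its running time is polynomial in $n$, $m$, $k$ and $\log(1/\delta)$.

Taking $k=\lceil2/\epsilon\rceil$ and $k=\lceil\log(rm)\rceil$ gives

**Corollary 1.** There are polynomial time algorithms with error $1/(rm)^2$ that learn $(r,m)$-hypergraphs

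1. in $O(\log r)$ rounds with $rm\lceil\log n\rceil+O((rm)^{1+\epsilon})$ queries, for every constant $\epsilon>0$;
2. in $O(\log^2(rm)\log r)$ rounds with $rm\lceil\log n\rceil+rm\,\mathrm{polylog}(rm)$ queries.

By Lemma 1 we assume $2r\le n\le n_0$. The algorithm will output only $r$-sets that it has queried and found positive, so it is always correct when $E=\emptyset$. We assume $E\neq\emptyset$ in the analysis.

### 3.1 Prices

Set
$$\ell=7k,\qquad b=\left\lceil\frac{\log(6rm)}{\ell}\right\rceil,\qquad g=40\ell^2,\qquad G=19g+1,\qquad h=\left\lfloor \frac Nr\right\rfloor.$$

A *price function* is a map $c:V\to\{0,1,\dots,b\}$. The price $c(\omega)$ of a word is the sum of the prices of its letters. The *error* of $c$ for an edge $X$ is
$$\mathrm{err}_X(c)=\sum_{v\notin X}c(v)+\sum_{v\in X,\ c(v)<b}2^{-c(v)}.$$
Call $c$ *$\kappa$-admissible* if
$$\sum_{v:\ c(v)<b}2^{-c(v)}\le N+\kappa\qquad\text{and}\qquad|\{v:c(v)>0\}|\le2r.$$
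The learner cannot compute the error, but it can check admissibility. The definitions give

**Fact 3.** Let $X$ be an edge.

1. The zero function has error $r$ for $X$.
2. If $\mathrm{err}_X(c)\le\kappa\le r$, then $c$ is $\kappa$-admissible.
3. If $\mathrm{err}_X(c)<1$, then $X=\{v:c(v)>0\}$.

A *state* is a pair $(u,c)$ consisting of a live word and a price function. Until Section 3.5, fix a state $(u,c)$ and a number $1\le\kappa\le r$ such that $c$ is $\kappa$-admissible. Put
$$s=\lceil bN/\kappa\rceil,\qquad t=gs.$$
Since $N\ge r\ge\kappa$,
$$1\le h\le t\qquad\text{and}\qquad gb\le t\kappa/N\le2gb.\tag{1}$$
Define
$$\mathcal K=\{\omega:\ |\omega|\le3t,\ \ c(\omega)\le16gb,\ \ u\omega\text{ is live}\}.$$
Membership in $\mathcal K$ takes one query to test. The family contains the empty word and is closed under permuting and deleting letters.

### 3.2 Sampling Words of $\mathcal K$

Call a word $\sigma$ *open* if $|\sigma|<s$ and $c(\sigma)<b$. A *segment* is a word that is not open, but all of whose proper prefixes are open. Every word factors uniquely into segments followed by an open word, which may be empty. A segment has length $s$ or price at least $b$. So a word of $\mathcal K$ has at most $3g+16g=G-1$ segments.

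**Fact 4.** The open words have total mass at most $s6^b$. The segments have total mass at most $5br6^b$.

**Proof.** An open word $\sigma$ uses only letters of price less than $b$, and $2^{b-c(\sigma)}\ge1$. By admissibility, the open words of length $j\le s-1$ have mass at most
$$2^b(1+\kappa/N)^j\le2^be^b\le6^b.$$
A segment is an open word followed by one letter. The segments of length $s$ therefore have mass at most $6^bn/N\le2\cdot6^b$. Every other segment ends with a letter of positive price, so these have mass at most $s6^b\cdot2r/N\le4br6^b$. ∎

The following procedure takes $\omega\in\mathcal K$ and returns a multiset of continuations of $\omega$. Different copies of a word are treated independently.

> **Sample$(\omega)$**
>
> 1. Start with one node at level $0$, the empty word.
> 2. For $j=0,\dots,G-1$, do the following in one round for all nodes $\eta$ at level $j$.
>    - For each segment $\sigma$, draw $\mathrm{Poisson}(\mu(\sigma))$ copies of $\eta\sigma$. Those with $\omega\eta\sigma\in\mathcal K$ become nodes at level $j+1$.
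>    - For each open word $\sigma$, draw $\mathrm{Poisson}(\mu(\sigma)/t)$ copies of $\eta\sigma$. Those with $\omega\eta\sigma\in\mathcal K$ are added to the output $\mathcal O$.

We charge one query for every copy drawn.

**Lemma 2.** Sample$(\omega)$ runs in $G$ rounds and has the following properties.

1. Every $\eta$ with $\omega\eta\in\mathcal K$ has expected multiplicity $\mu(\eta)/t$ in $\mathcal O$.
2. The expected number of queries is at most $6Gbr6^b\,m(u\omega)$, and $\mathbf E|\mathcal O|\le4m(u\omega)$.
3. Let $f$ map words to $[0,1]$, and let $Z=\sum_{\eta\in\mathcal O}f(\eta)$. Suppose that $R\ge1$ and that, for every word $\eta$,
$$\frac1t\sum_{\eta':\ \omega\eta\eta'\in\mathcal K}\mu(\eta')f(\eta\eta')\le R.\tag{2}$$
Then $\mathbf{Var}[Z]\le GR\,\mathbf E[Z]$.

**Proof.** For item 1, multiply the Poisson means along the unique factorization of $\eta$. All membership tests along the way succeed, because $\mathcal K$ is closed under deletion.

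For item 2, the words made of exactly $j$ segments form a prefix-free set. Apply Fact 1 to each edge avoided by $u\omega$. It shows that each level has at most $m(u\omega)$ nodes in expectation. By Fact 4, a node draws at most $6br6^b$ copies in expectation. Applying Fact 1 to each length gives $\mathbf E|\mathcal O|\le(3t+1)m(u\omega)/t$.

For item 3, let $Z_\eta$ be the sum of $f$ over the outputs produced by a node $\eta$ and its descendants. Its mean is the left side of (2), so it is at most $R$. We show by downward induction on the level $j$ of $\eta$ that
$$\mathbf{Var}[Z_\eta]\le(G-j)R\,\mathbf E[Z_\eta].$$
Nodes at level $G-1$ have no children. At smaller levels, the induction hypothesis shows that each child $\eta\sigma$ satisfies
$$\mathbf E[Z_{\eta\sigma}^2]=\mathbf{Var}[Z_{\eta\sigma}]+\mathbf E[Z_{\eta\sigma}]^2\le(G-j)R\,\mathbf E[Z_{\eta\sigma}].$$
Each direct output of $\eta$ satisfies $f^2\le f\le(G-j)Rf$. Fact 2 now gives the claim. ∎

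### 3.3 Estimating the Mass of Continuations

Define
$$W(\omega)=\mu\{\eta:\ |\eta|\ge h,\ \omega\eta\in\mathcal K\}.$$
When $W(\omega)>0$, put $q_\omega(v)=W(\omega v)/W(\omega)$ for $v\in V$. The new price of $v$ will be about $\log(1/q_\omega(v))$.

**Fact 5.** We have $0\le q_\omega(v)\le1$ and $\sum_{v\in V}q_\omega(v)\le N$.

**Proof.** If $\omega v\eta\in\mathcal K$, then $\omega\eta\in\mathcal K$. This gives the first claim. Since $\mu(\eta)=N\mu(v\eta)$,
$$\sum_vW(\omega v)=N\mu\{\eta:\ |\eta|\ge h+1,\ \omega\eta\in\mathcal K\}\le NW(\omega).\qquad∎$$

We estimate all $n$ numbers $W(\omega v)$ from the same queries. Let
$$\alpha=(n/N)^h\le e<3,\qquad\beta=r(h+1)/n\ge1/2,$$
and let $\#_v(\gamma)$ be the number of occurrences of $v$ in $\gamma$.

> **Experiment$(\omega)$**
>
> 1. $\mathcal O\leftarrow$ Sample$(\omega)$.
> 2. For each $\eta\in\mathcal O$, choose independent uniform words $\gamma_0\in V^h$ and $\gamma_1,\dots,\gamma_r\in V^{h+1}$. In one round, test which words $\omega\eta\gamma_i$ are in $\mathcal K$.
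> 3. Put $\xi(\eta)=\alpha[\omega\eta\gamma_0\in\mathcal K]$. For each $v\in V$, put $\xi_v(\eta)=\frac\alpha\beta\sum_{i=1}^r[\omega\eta\gamma_i\in\mathcal K]\,\#_v(\gamma_i)$.
> 4. Return $Y=t\sum_{\eta\in\mathcal O}\xi(\eta)$ and $Y_v=t\sum_{\eta\in\mathcal O}\xi_v(\eta)$ for all $v$.

**Lemma 3.** There is a procedure Estimate$(\omega)$ that, for $\omega\in\mathcal K$, runs in $G+1$ rounds and asks at most $A\cdot m(u\omega)$ queries in expectation, where
$$A=O(G^2\,b\,24^b\,r\log(n\ell)).$$
It returns numbers $\hat q(v)$. If $W(\omega)\ge t/2$, then with probability at least $1-1/(8\ell)$,
$$|\hat q(v)-q_\omega(v)|\le2^{-b}/8\quad\text{for all }v\in V.\tag{3}$$

**Proof.** Each position of $\gamma_i$ holds $v$ with probability $1/n$, and $\mathcal K$ is closed under permutations. Hence
$$\mathbf E[\xi_v(\eta)]=\alpha\Pr_{\gamma\in V^h}[\omega v\eta\gamma\in\mathcal K]=\mu\{\gamma\in V^h:\omega v\eta\gamma\in\mathcal K\}\le3.$$
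A word of length at least $h$ has a unique form $\eta\gamma$ with $|\gamma|=h$. Also, $\omega v\eta\gamma\in\mathcal K$ implies $\omega\eta\in\mathcal K$. So Lemma 2(1) gives $\mathbf E[Y_v]=W(\omega v)$.

The variable $\xi_v(\eta)$ is at most $\alpha/\beta$ times a binomial variable of mean $\beta$. Therefore
$$\mathbf E[\xi_v(\eta)^2]\le\alpha^2(1+1/\beta)\le27.$$
In the same way $\mathbf E[Y]=W(\omega)$, and $\xi(\eta)$ obeys the same two moment bounds.

Suppose that $W(\omega)\ge t/2$. The words of any one length less than $h$ have mass at most $3$. By (1),
$$\mu\{\eta:\omega\eta\in\mathcal K\}\le W(\omega)+3h\le7W(\omega).$$
Put $R=7W(\omega)/t\ge1$, so that $\mathbf E|\mathcal O|\le R$. Since $\omega\eta\eta'\in\mathcal K$ implies $\omega\eta'\in\mathcal K$, condition (2) holds with this $R$ for every $f$ with values in $[0,1]$. Condition on $\mathcal O$, and apply the law of total variance together with Lemma 2(3) for $f(\eta)=\mathbf E[\xi_v(\eta)]/3$. We get
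$$\mathbf{Var}[Y_v]\le27t^2R+9t^2GR^2=O(G\,W(\omega)^2).$$
The same bound holds for $Y$.

Let $\theta=2^{-b}/32$. By Chebyshev's inequality, the average of $O(G4^b)$ independent experiments estimates any one of the $n+1$ means to within $\theta W(\omega)$, with probability at least $3/4$. Take coordinatewise medians of $O(\log(n\ell))$ such averages. By the Chernoff and union bounds, all $n+1$ medians have this accuracy with probability at least $1-1/(8\ell)$.

Let $\hat q(v)$ be the median for $Y_v$ divided by the median for $Y$, or $0$ if the latter is $0$. When all medians are accurate, its error is at most $2\theta/(1-\theta)\le2^{-b}/8$. The experiments run in parallel, and Lemma 2(2) gives the bound on queries. ∎

### 3.4 Halving the Error

> **Phase$(u,c,\kappa)$**
>
> 1. Run Sample$(\emptyset)$ and keep the outputs $\omega$ with $|\omega|<t$.
> 2. For each kept copy of a word $\omega$, in parallel:
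>    - Run Estimate$(\omega)$.
>    - Let $c'(v)$ be the largest $j\in\{0,\dots,b\}$ with $\hat q(v)\le2^{-j}$, or $0$ if there is none.
>    - Return the state $(u\omega,c')$.

Call a state $(u,c)$ *$(X,\kappa)$-good* if $u$ avoids the edge $X$ and $\mathrm{err}_X(c)\le\kappa$. In this subsection, assume that our fixed state is $(X,\kappa)$-good. Define
$$D(\omega)=\sum_{v\notin X}\log\frac1{q_\omega(v)}.$$
By Fact 5, every term is non-negative.

**Lemma 4.** Choose $i\in\{0,\dots,t-1\}$ uniformly, and then choose $\omega\in(V\setminus X)^i$ uniformly. With probability at least $1-3/(8\ell)$,
$$\omega\in\mathcal K,\qquad W(\omega)\ge t/2,\qquad D(\omega)\le\kappa/10.$$

**Proof.** A uniform letter of $V\setminus X$ has expected price at most $\kappa/N$. By (1) and Markov's inequality, a random word over $V\setminus X$ of any length at most $2t$ has price at most $8gb$ with probability at least $1/2$. Summing over the lengths $h,\dots,2t$, we obtain
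$$W(\omega)\ge t/2\quad\text{whenever }\omega\text{ avoids }X,\ |\omega|\le t\text{ and }c(\omega)\le8gb.\tag{4}$$
On the other hand, Fact 1 gives $W(\emptyset)\le3tm$.

Let $x_1,\dots,x_t$ be independent uniform letters of $V\setminus X$, and let $\omega_i=x_1\cdots x_i$. Call a word *cheap* if its price is at most $7gb$. A cheap $\omega_i$ lies in $\mathcal K$ and satisfies (4). The price of $\omega_t$ has mean at most $2gb$ and variance at most $2gb^2$. By Chebyshev's inequality, all the $\omega_i$ are cheap with probability at least $1-1/g$.

For any outcome, let $j$ be the largest index less than $t$ for which $\omega_j$ is cheap. Then $c(\omega_{j+1})\le8gb$, so (4) applies to $\omega_0,\dots,\omega_{j+1}$. Therefore
$$\sum_{i=0}^{j}\log\frac1{q_{\omega_i}(x_{i+1})}=\log\frac{W(\emptyset)}{W(\omega_{j+1})}\le\log(6m).$$
The term with index $i<t$ is present exactly when $\omega_i$ is cheap. Given such an $\omega_i$, its expectation is $D(\omega_i)/N$. Taking expectations and using (1), we get, for uniform $i$,
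$$\mathbf E\big[[\omega_i\text{ is cheap}]\,D(\omega_i)\big]\le\frac{N\log(6m)}t\le\frac{\kappa\log(6m)}{gb}\le\frac{\kappa\ell}g=\frac\kappa{40\ell}.$$
By Markov's inequality, the probability that $\omega_i$ is cheap and $D(\omega_i)>\kappa/10$ is at most $1/(4\ell)$. Finally, $1/g+1/(4\ell)\le3/(8\ell)$. ∎

**Lemma 5.** The expected number of $(X,\kappa/2)$-good states returned by Phase$(u,c,\kappa)$ is at least $2^{-1/\ell}$.

**Proof.** Let $\omega$ avoid $X$ and satisfy the conclusions of Lemma 4, and suppose that (3) holds. We bound the two parts of $\mathrm{err}_X(c')$.

If $c'(v)=j\ge1$, then $q_\omega(v)\le\frac98 2^{-j}$, so $j\le2\log(1/q_\omega(v))$. Hence
$$\sum_{v\notin X}c'(v)\le2D(\omega).$$

If $c'(v)=j<b$, then $\hat q(v)>2^{-j-1}$. So $q_\omega(v)\ge\frac782^{-j-1}$, and $2^{-j}\le3q_\omega(v)$. Since $|V\setminus X|=N$, Fact 5 gives
$$\sum_{v\in X}q_\omega(v)\le\sum_{v\notin X}(1-q_\omega(v))\le D(\omega).$$

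Together these give $\mathrm{err}_X(c')\le5D(\omega)\le\kappa/2$, so $(u\omega,c')$ is $(X,\kappa/2)$-good.

By Lemma 2(1), the expected multiplicity of $\omega$ is $\mu(\omega)/t$. This is exactly its probability in Lemma 4. By Lemmas 3 and 4, the expected number of good states is at least
$$\Big(1-\frac3{8\ell}\Big)\Big(1-\frac1{8\ell}\Big)\ge1-\frac1{2\ell}\ge2^{-1/\ell}.\qquad∎$$

### 3.5 The Algorithm

Let $J=\lfloor\log r\rfloor+1$.

> **Run**
>
> 1. Start with the single state $(\emptyset,0)$.
> 2. For $j=0,\dots,J-1$, put $\kappa=r/2^j$. Discard the states whose price function is not $\kappa$-admissible. Replace every other state $(u,c)$ by the output of Phase$(u,c,\kappa)$, independently and in parallel.
> 3. For each final state $(u,c)$, query $\{v:c(v)>0\}$. Output this set if it is positive and has size $r$.

Run takes at most $J(2G+1)+1=O(k^2\log r)$ rounds, and everything it outputs is an edge.

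**Lemma 6.** Run asks $O(JAm)$ queries in expectation. It outputs any given edge with probability at least $(2r)^{-2/\ell}/(1+GJ)$.

**Proof.** Fix an edge $X$. Let $Z_j$ be the number of states after $j$ phases whose word avoids $X$. The parent of such a state also avoids $X$.

Consider one such parent, and let $f$ be the indicator of the words of length less than $t$ that avoid $X$. By Fact 1, condition (2) holds with $R=1$. By Lemma 2, the number of its children that avoid $X$ has mean at most $1$ and variance at most $G$. Given the current states, different parents act independently. Hence
$$\mathbf E[Z_j]\le1\qquad\text{and}\qquad\mathbf E[Z_{j+1}^2]\le\mathbf E[Z_j^2]+G\,\mathbf E[Z_j].$$
In particular, $\mathbf E[Z_J^2]\le1+GJ$.

Sum the first inequality over all edges. After each phase, the expected sum of $m(u)$ over all states is at most $m$. The bound on queries now follows from Lemmas 2 and 3.

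Let $Z\le Z_J$ be the number of final states that are $(X,r/2^J)$-good. The initial state is $(X,r)$-good, and good states are never discarded, by Fact 3. So Lemma 5 gives $\mathbf E[Z]\ge2^{-J/\ell}\ge(2r)^{-1/\ell}$. By the Cauchy–Schwarz inequality,
$$\Pr[Z>0]\ge\frac{\mathbf E[Z]^2}{\mathbf E[Z_J^2]}\ge\frac{(2r)^{-2/\ell}}{1+GJ}.$$
Since $r/2^J<1$, Fact 3(3) shows that $X$ is output whenever $Z>0$. ∎

**Proof of Theorem 1.** A *group* consists of $\lceil(2r)^{2/\ell}(1+GJ)\ln(4m)\rceil$ independent parallel copies of Run. By Lemma 6 and the union bound, a group finds every edge with probability at least $3/4$. We have
$$(2r)^{2/\ell}\,24^b\le24(2r)^{2/\ell}(6rm)^{5/\ell}=O((rm)^{1/k}),$$
and $\log n=O(\log(rm/\delta))$ because $n\le n_0$. So the expected number of queries of a group is at most a known quantity
$$B=(rm)^{1+1/k}\,\mathrm{poly}(k,\log(rm/\delta)).$$
Stop a group if it is about to exceed $4B$ queries. By Markov's inequality, it still finds every edge with probability at least $1/2$. Execute $\lceil\log(2/\delta)\rceil$ groups in parallel and output the union of their outputs. The error is at most $\delta/2$, and Lemma 1 gives the stated bounds for every $n$.

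It remains to check the running time. All words have polynomial length. Dynamic programming over length and price counts the open words and the segments, and lets us sample from either family in proportion to mass. Each drawing step of Sample is then performed by drawing one Poisson variable, whose mean is the sum of the individual means, and sampling that many words independently. Every word drawn was charged as a query, so the total time is polynomial. ∎

## 4 Randomized Learning in $\rho$ Rounds

This section treats algorithms with at most about $\log r$ rounds. We first give an upper bound, and then a lower bound that also shows that the number of rounds in Corollary 1(1) is optimal.

### 4.1 Upper Bound for $\rho$-Round Algorithms

**Theorem 2.** Let $1\le\rho\le\lceil\log r\rceil$ and $a=\lceil r^{1/\rho}\rceil$. There is a $\rho$-round Monte Carlo algorithm with error $\delta$ that learns $(r,m)$-hypergraphs and asks $(2m)^a\,\mathrm{poly}(r,\log m)\log(n/\delta)$ queries.

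**Proof.** Let $L=a^{\rho-1}$. Since $a\le2r^{1/\rho}$, we have $L\le r^2$. Put
$$p=(2m)^{-1/L},\qquad B=\lceil CL^2\log(2Lm)\rceil,$$
where $C$ is a large constant. Since $r\le aL$, we have $p^{-r}\le(2m)^a$.

One *trial* uses a complete $a$-ary tree with $L$ leaves. Each node builds a list, and the nodes at height $j$ do so in round $j+1$.

- A leaf queries $\lceil Bp^{-r}\rceil$ independent random sets, each containing every vertex independently with probability $p$. The positive sets form its list.
- An inner node considers all $a$-tuples with one member from the list of each child. It selects each tuple independently with probability $B^{1-a}$ and queries the intersection of each selected tuple. The positive intersections, with multiplicity, form its list.

The trial stops if some node is about to ask more than $2B(2m)^a$ queries. We execute $O(r\log n+\log(1/\delta))$ trials in parallel, and output all $r$-sets that lie in no negative query. Every edge is output. So it suffices to show that one trial puts a given non-edge $Y$ of size $r$ in a negative query with probability at least $3/8$.

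An *item* of a leaf is one of its random sets. An item of an inner node is a tuple with one item from each child, and it stands for their intersection. Toss the selection coins for all items in advance. For an $r$-set $X$, the *$X$-items* of a leaf are its sets that contain $X$. The $X$-items of an inner node are its selected tuples of $X$-items.

The number of $X$-items of a leaf is binomial with mean between $B$ and $B+1$. If the children of a node have $B_1,\dots,B_a$ such items, then the number at the node is binomial with mean $B\prod_i(B_i/B)$. Let $\varepsilon=1/(4L)$. Apply the Chernoff bound from the leaves upward, allowing a factor $e^{\pm\varepsilon}$ at each node. Except with probability $O(L)e^{-\Omega(\varepsilon^2B)}$, the number at every node of height $j$ is within a factor
$$\exp\big(\varepsilon(1+a+\dots+a^j)\big)\le e^{1/2}<2$$
of $B$. For large $C$,with probability at least $15/16$, this holds for $Y$ and for all edges simultaneously.

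Every member of a list is an $X$-item for some edge $X$. On the event above, each list therefore has at most $2mB$ members. Given lists of that size at its children, a node selects at most $B(2m)^a$ tuples in expectation, and exceeds its limit with probability at most $e^{-B/3}$. So, with probability at least $7/8$, the trial is not stopped and the root has a $Y$-item.

Which items are $Y$-items depends only on the coins and on the intersections of the leaf sets with $Y$. Condition on these. The first $Y$-item of the root, if there is one, contains each vertex outside $Y$ with probability $p^L=1/(2m)$. Every edge has a vertex outside $Y$, so this item is positive with probability at most $1/2$.

Hence, with probability at least $3/8$, the trial is not stopped and some $Y$-item is negative. Take a negative $Y$-item of least height. All $Y$-items below it are positive and were kept, so it was queried. ∎

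### 4.2 Lower Bound for $\rho$-Round Algorithms

**Theorem 3.** Let $a\ge2$ and $\rho\ge1$ be integers, and suppose that $r\ge a^\rho$, $m\ge\rho+1$ and $n\ge10mr^2$. Put $M=\lfloor(m-1)/\rho\rfloor$. Every $\rho$-round Monte Carlo algorithm with error $1/2$ for $(r,m)$-hypergraphs asks at least
$$\frac25\left(\frac Ma\right)^{a-1/a}$$
queries.

**Proof.** Put $d_0=r$, $d_i=a^{\rho-i}$ for $1\le i\le\rho$, and $d_{\rho+1}=0$. With $\gamma=a-1/a$, we have
$$d_{i-1}-d_{i+1}\ge\gamma d_i\qquad(1\le i\le\rho).$$

Choose vertices $z_1,\dots,z_r$. For each $1\le i\le\rho$, also choose $M$ tuples of $d_i$ vertices, called the *petals* of level $i$. All these vertices are independent and uniform. An edge of level $i\le\rho$ is the union of $\{z_1,\dots,z_{r-d_i}\}$ and a petal of level $i$. Level $\rho+1$ has the single edge $\{z_1,\dots,z_r\}$. There are at most $m$ edges. With probability at least $1-m\binom r2/n\ge19/20$, each has $r$ distinct vertices, and we then call the target *valid*.

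Consider an algorithm with at most $q$ queries. We may assume that it respects its bounds on queries and rounds for any answers. With probability at least $19/40$, the target is valid and the algorithm outputs it.

In the *simulated run*, answer the queries of round $i$ using only the edges of levels $1,\dots,i$. A query $S$ of round $i$ in this run depends only on the algorithm's coins, on $z_1,\dots,z_{r-d_{i-1}}$, and on the petals of levels below $i$. Its simulated answer can be wrong only if $S$ contains an edge of a level above $i$ and no edge of level $i$. In that case $S$ contains $z_1,\dots,z_{r-d_{i+1}}$ and no petal of level $i$. With $p=|S|/n$ and $x=p^{d_i}$, the conditional probability of this is at most
$$p^{d_{i-1}-d_{i+1}}(1-p^{d_i})^M\le x^\gamma e^{-Mx}\le\Big(\frac\gamma{eM}\Big)^\gamma\le\Big(\frac aM\Big)^\gamma.$$
So the real and simulated runs differ with probability at most $q(a/M)^\gamma$.

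Since $d_\rho=1$, the simulated run does not depend on $z_r$. Fix all other random choices. A correct output has at most $m$ edges, and one of them is $\{z_1,\dots,z_r\}$. Hence at most $m$ values of $z_r$ make the target valid and the simulated output correct. This has probability at most $m/n\le1/40$. Therefore
$$\frac{19}{40}\le q\Big(\frac aM\Big)^\gamma+\frac1{40},$$
which gives the result. ∎

**Corollary 2.** For every constant $c>0$ there is a constant $a$ with the following property. For all sufficiently large $m$, all $2\le r\le m$, and $n=10mr^2$, every algorithm with error $1/2$ that learns $(r,m)$-hypergraphs with at most $n^c$ queries needs more than $\log r/\log a$ rounds.

**Proof.** Take $a=\lceil3c\rceil+2$ and suppose that $\rho\le\log r/\log a$. Then $M=\Omega(m/\log m)$, so Theorem 3 requires $\Omega((m/\log m)^{3c+1})$ queries. For large $m$ this exceeds $n^c=O(m^{3c})$. ∎

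Corollaries 1 and 2 together show that learning $r$-uniform hypergraphs with polynomially many queries takes $\Theta(\log r)$ rounds.

## 5 Open Problems

1. Can $O(rm\log n)$ queries and $O(\log r)$ rounds be achieved together for all $r$, $m$ and $n$, with absolute constants? Corollary 1 does this when $\log n\ge(rm)^\epsilon$.
2. Can the bounds of Corollary 1(1) be achieved when no upper bound on the number of edges is given?
3. Is there a deterministic polynomial time algorithm that learns $(r,m)$-hypergraphs in $O(\log r)$ rounds?
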